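# Sharp Sentence Complexity of Detecting Machine-Generated Texts with Hidden Human-Like Spans under Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**—A machine-generated text (MGT) can contain spans that are distributed like human writing, and its sentences can depend on one another. Wu, Cheung, Han and Lian recently bounded the number of sentences needed for detection when both effects are present. Their condition cannot be met at any text length once the dependence strength exceeds a constant multiple of the human–machine distance. We replace it with matching necessary and sufficient conditions in the same dependence model. They hold for arbitrary sequence lengths, dependence strengths and proportions of human-like spans, whether the positions of the spans are hidden or revealed. Dependence of any fixed strength $\rho<1$ costs only a constant factor. For individually inconclusive sequences of length $c$, the cost is of order $\min\{c,(1-\rho)^{-2},\ln(e+c(1-\rho))/(1-\rho)\}$. A soft-filtering detector attains these rates without locating the spans.

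**Index Terms**—Machine-generated text detection, sentence complexity, dependent sentences, minimax testing

## I. Introduction

One sentence seldom reveals whether a large language model wrote it, so detectors accumulate evidence over many sentences. Two effects slow this process. Sentences on one topic repeat information, and some spans of an MGT carry no evidence of machine authorship.

Wu et al. [1] model both effects. A text has $n$ sentences in $L$ independent sequences, and sequence $j$ has length $c_j$ and dependence strength $\rho_j$. The human and machine sentence distributions are at total variation distance $\delta$. A proportion $\alpha<1$ of an MGT is human-like, and the target AUROC is $\epsilon$. Write
$$\beta=1-\alpha,\qquad \lambda=\ln\frac1{1-\epsilon},\qquad \Delta=\sum_{j=1}^L(c_j-1)\rho_j .$$
Their main theorem [1, Theorem 1] gives the sentence complexity as
$$n=\Omega\left(\frac{\lambda}{\beta^2\delta^2}+\frac{\Delta}{\beta\delta}+\Big(\frac{\Delta\lambda}{\beta^3\delta^3}\Big)^{1/2}\right).\tag{1}$$

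However, $\Delta$ usually grows with $n$. If all $c_j\ge2$ and all $\rho_j=1/2$, then $\Delta\ge n/4$, so for small $\delta$ no text is long enough to satisfy (1). This raises three questions.

- **RQ1**: Does dependence that is large relative to $\beta\delta$ really prevent detection?
- **RQ2**: What is the true sentence complexity as a function of all the parameters?
- **RQ3**: Which detector attains it, and how much would it gain from knowing where the human-like spans are?

We make the following contributions.

- **We determine the sentence complexity (RQ2, Section III-B).** One formula gives both a sufficient and a necessary condition, which differ only in constants.
- **We improve (1) and derive closed forms (RQ1, Section III-C).** The factor $1/\delta$ in the dependence term can always be removed. The whole term disappears when the $\rho_j$ stay away from 1.
- **We give a detector that attains the bound (RQ3, Section IV).** For equal sequences, revealing the spans improves the rate by at most a factor of order $1/\beta$.

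## II. Related Work

Sadasivan et al. [2] bound AUROC in terms of total variation. Chakraborty et al. [3] study detection from many samples and obtain the case $\alpha=0$ of (1). Concentration under this type of dependence was studied by Dhurandhar [4]. To our knowledge, (1) is the best earlier result for this model with human-like spans. Li, Chakraborty and Tewari [5] find an asymptotic detectability boundary for finite-order Markov sources under Huber contamination, using clipped likelihood ratios. In our setting the memory extends over a whole sequence, and the bounds hold at finite length.

Hidden positions connect the problem to sparse mixture detection [6], [7] and anonymous detection [8]. The score $\sum_j\ln(1-b+b\Lambda_j)$, built from likelihood ratios $\Lambda_j$, is standard for sparse mixtures. Ligo et al. [9] compute its asymptotic error rates for weak and strong i.i.d. signals. We need a non-asymptotic analysis for unequal sequences and worst-case positions. It borrows the truncated second-moment method [6], the construction of tests from first-order optimality [10], and rounding with knapsack-cover inequalities [11].

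Within a sequence, the relevant process is the correlated Bernoulli process of Drezner and Farnum [12], a relative of the elephant random walk [13]. We bound its divergences through accumulated conditional information, as in the theory of Hellinger processes [14]. Our main technical step determines the law of this information up to constant factors, uniformly in length and dependence strength. The role of rare early deviations is analogous to the jackpots of Luria and Delbrück [15].

## III. Dependence Costs Less Than the Existing Bound Suggests

We first fix the model, then state the main theorem, and finally evaluate it in the principal regimes.

### A. Formalization of Mixed Text Detection

**Text Data Definition.** Let $h$ and $m$ be the human and machine sentence distributions, with $TV(m,h)=\delta\in(0,1)$. Every sentence of a human text has marginal $h$. In an MGT, human-like sentences have marginal $h$ and the others have marginal $m$. Fix a set $A$ such that $p=h(A)$ and $q=m(A)$ satisfy $q-p=\delta$. For the sentences $T_1,\dots,T_c$ of one sequence, put $X_i=\mathbf 1_A(T_i)$. We assume the dependence relation of [1], [3] for this feature, with $\rho\in[0,1]$:
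$$\mathbb E[X_i\mid T_1,\dots,T_{i-1}]=\rho\,\frac{X_1+\dots+X_{i-1}}{i-1}+(1-\rho)\,\mathbb EX_i .\tag{2}$$
An *instance* is a choice of $h$, $m$ and text laws with these properties and with independent sequences.

In [1] the relation is written for an unspecified embedding. It implies (2) whenever $\mathbf 1_A$ is affine in that embedding. Some such link is needed for any guarantee in terms of $\delta$. For example, let $T_i=\sigma_iR$, with independent uniform signs $\sigma_i$ and one shared $R\in\{1,2\}$ whose law depends on the author. The $T_i$ satisfy the relation with $\rho=0$, yet $n$ sentences are no more informative than one.

Taking expectations in (2) shows that $\mathbb EX_i$ is constant along a sequence if $\rho>0$. Such a sequence is therefore entirely human-like or entirely machine-like. If $\rho=0$, the $X_i$ are independent, and a sequence containing both types can be treated as sequences of length one. This leaves $n$ and $\Delta$ unchanged, and our detector uses only the $X_i$. An MGT is thus described by its set $J$ of machine-like sequences. We write $M_J$ for its law and $H$ for the human law.

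**Problem Definition.** A detector is a score $f$. Like the best possible detector of [1], it may depend on $h$, $m$ and all $(c_j,\rho_j)$. Its AUROC against $J$ is
$$\Pr(f(S')>f(S))+\tfrac12\Pr(f(S')=f(S)),$$
where $S\sim H$ and $S'\sim M_J$ are independent. It *achieves* $\epsilon$ if this is at least $\epsilon$ for every $J$ in a family $\mathcal J$. We treat two families.

- **Hidden positions:** $\mathcal J=\{J:\sum_{j\in J}c_j\ge\beta n\}$, so at most a proportion $\alpha$ is human-like.
- **Revealed positions:** $\mathcal J=\{J_0\}$. The likelihood-ratio detector in [1] has this information.

Below, $C$ denotes universal constants, and $\lesssim$ and $\asymp$ hide such constants. For lower bounds we fix any $\delta_0<1$, and $K$ denotes constants that depend only on $\delta_0$.

### B. Sentence Complexity under Dependence

Put $\gamma_j=1-\rho_j$ and $r_j=(c_j-1)\gamma_j$. For $t>0$, $x\ge0$ and $\pi\in[0,1]$, define
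$$N_j(t)=1+r_j\gamma_j+\frac{r_j}{1/t+\ln(e+r_j/t)},$$
$$\Phi_j(x,\pi)=-\ln\int_0^\infty\frac{e^{-t}\,dt}{1-\pi+\pi e^{xN_j(t)}} .$$
Let $\Pi\subseteq[0,1]^L$ be the convex hull of the indicator vectors of the sets in $\mathcal J$, and let
$$\mathcal E(x)=\min_{\pi\in\Pi}\ \sum_{j=1}^L\pi_j\,\Phi_j(x,\pi_j).$$

**Theorem 1 (Sharp Sentence Complexity of Mixed Text Detection).** *Let the $c_j$, the $\rho_j$ and $\alpha$ be arbitrary, with hidden or revealed positions.*

*(i) In every instance, some detector achieves $\epsilon$ whenever*
$$\mathcal E(\delta^2/240)\ge C\lambda .$$

*(ii) For every $\delta\le\delta_0$ there is an instance in which no detector achieves $\epsilon\in[3/4,1)$ unless*
$$\mathcal E(K\delta^2)\ge\lambda/K .$$

The theorem is deduced in Section IV-C from results proved in the Supplementary Material.

Informally, $N_j(t)$ is the effective number of independent sentences in sequence $j$ when the feature first changes value near position $t/\gamma_j$. For small $\gamma_j$, the rescaled time $t$ is roughly exponential. An early change is copied many times and masks later evidence. The vector $\pi$ describes the least favorable placement of the machine-like sequences.

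### C. Explicit Rates

We call a quantity $R$ the *sharp rate* if the following holds for $\delta\le\delta_0$ and $\epsilon\in[3/4,1)$: the condition $R\ge K\lambda$ suffices in every instance, and $R\ge\lambda/K$ is necessary in the instance of Theorem 1(ii). Define
$$\bar N_j=1+r_j\gamma_j+\frac{r_j}{\ln(e+r_j)},$$
$$I_j=\delta^2(1+r_j\gamma_j)+\min\left\{\frac{\delta^2r_j}{\ln(e+r_j)},\ \ln(1+\delta^2r_j)\right\}.$$

**Theorem 2 (Closed Forms of the Sentence Complexity).**

*(a) With hidden positions, either of the following suffices to achieve $\epsilon$ in every instance:*
$$n\ge\frac{C\lambda}{\beta^2\delta^2}+\frac{4\Delta}{\beta},\qquad\text{or}\qquad n\ge\frac{C\lambda}{\beta^2\delta^2(1-\max_j\rho_j)^2}.$$

*(b) With revealed positions, the sharp rate is $\sum_{j\in J_0}I_j$.*

*In (c) and (d), positions are hidden, all sequences have the same $(c,\rho)$, and $\beta L$ is an integer.*

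*(c) If $\delta^2\bar N\le1$, the sharp rate is $L\beta^2\delta^2\bar N$. Equivalently, the sentence complexity is*
$$n=\Theta\left(\frac{\ln\frac1{1-\epsilon}}{(1-\alpha)^2\delta^2}\cdot\min\left\{c,\ \frac1{(1-\rho)^2},\ \frac{\ln(e+c(1-\rho))}{1-\rho}\right\}\right).$$

*(d) If $\alpha\le1/2$ or $I\ge C\ln(1/\beta)$, the sharp rate is $\beta LI$.*

The proof is in Section D of the Supplementary Material.

Read as a sufficient condition, (1) is improved by part (a), which removes the factor $1/\delta$ from the second term and drops the third. Read as a necessary condition, (1) is false. In the example of Section I, $O(\lambda/(\beta^2\delta^2))$ sentences suffice.

Part (c) gives the following costs of dependence.

| Dependence strength | Factor over the i.i.d. complexity |
|---|---|
| $\rho$ fixed below 1 | $\Theta(1)$ |
| $1-\rho=1/\ln c$ | $\Theta(\ln^2c)$ |
| $1-\rho=c^{-a}$, with $0<a<1$ fixed | $\Theta(c^a\ln c)$ |
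| $1-\rho\le1/c$ | $\Theta(c)$ |

Part (b) shows that no single effective sample size describes all signal strengths. If $\delta^2r\gamma\le1$ and $\delta^2r\ge\ln^2(e+r)$, then $I\asymp\ln(1+\delta^2r)$. In this range the optimal error from one sequence decays only polynomially in $\delta^2r$.

## IV. Proposed Method

A detector must cope with unknown positions across sequences and with dependence within them. Section IV-A handles the first issue for arbitrary sequence laws. Section IV-B specializes the result to model (2).

### A. Soft-Filtering Principle

Suppose that sequence $j$ has law $P_j$ when human or human-like and law $Q_j$ when machine-like, and that these laws are not mutually singular. Let $\Lambda_j\in[0,\infty]$ be the likelihood ratio of $Q_j$ to $P_j$. For $b\in[0,1/4]$, put
$$w_j(b)=1-b+b\Lambda_j,\qquad \Psi_j(b)=-\ln\mathbb E_{Q_j}\frac1{w_j(b)},$$
with $w_j(b)=\infty$ whenever $\Lambda_j=\infty$. By bounded convergence, $\Psi_j$ is continuous. Choose
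$$\pi^*\in\arg\min_{\pi\in\Pi}\sum_j\int_0^{\pi_j}\Psi_j(u/4)\,du,\qquad f(S)=\prod_jw_j(\pi_j^*/4).\tag{3}$$
Every factor is at least $3/4$. A sequence that looks strongly human therefore has limited influence, which is a soft version of the filtering proposed in [1].

**Theorem 3 (Optimality of Soft Filtering).** *Let the sequences be independent, and let*
$$\mathcal D=\min_{\pi\in\Pi}\sum_j\pi_j\Psi_j(\pi_j/4).$$
*The detector (3) achieves $1-e^{-2\mathcal D/3}$. Conversely, if any detector achieves $\epsilon\in[3/4,1)$, then $\lambda\le C\mathcal D$.*

The proof is in Section B of the Supplementary Material.

### B. Instantiation under Dependence

By the tower property, (2) determines the law of $(X_1,\dots,X_c)$. With $Y_i=X_1+\dots+X_i$,
$$\Pr(X_1=1)=\mu,\qquad \Pr(X_{i+1}=1\mid X_1,\dots,X_i)=\rho\frac{Y_i}{i}+\gamma\mu .\tag{4}$$
Let $P_j$ and $Q_j$ be this law for sequence $j$ with $\mu=p$ and $\mu=q$. Since $\delta<1$, some constant string has positive probability under both. The detector has three steps.

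1. Replace each sentence by its feature $X_i$.
2. Compute each $\Lambda_j$ from (4).
3. Return the score (3).

### C. Framework Analysis

*1) Information in One Sequence:* It remains to evaluate $\Psi_j$. We drop the index $j$.

**Theorem 4 (Divergence of a Dependent Sequence).** *For the laws (4) and every $\pi\in(0,1]$,*
$$\Psi(\pi/4)\ge\Phi(\delta^2/240,\pi)/C .$$
*If $p,q\in[\theta,1-\theta]$ with $\theta>0$, then also*
$$\Psi(\pi/4)\le2\,\Phi(5760\,\theta^{-5}\delta^2,\pi).$$

The proof is in Section C of the Supplementary Material.

*Proof of Theorem 1.* The first bound gives $\mathcal D\ge\mathcal E(\delta^2/240)/C$, so Theorem 3 yields (i).

For (ii), take the sentence space $\{0,1\}$, with $p=(1-\delta)/2$, $q=(1+\delta)/2$ and sequence laws (4). The marginals are Bernoulli$(p)$ and Bernoulli$(q)$, and the dependence relation holds for every embedding. The features now constitute the whole text, so the converse in Theorem 3 applies to all detectors. The second bound of Theorem 4, with $\theta=(1-\delta_0)/2$, gives $\mathcal D\le2\mathcal E(K\delta^2)$. ∎

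*2) The Value of Locating the Spans:* A detector that is told $J_0$ can discard every human-like sequence. For equal sequences with $|J_0|=\beta L$, its sharp rate is $\beta LI$. This gains a factor of order $1/\beta$ in the regime of Theorem 2(c), where $I\asymp\delta^2\bar N$. It gains only a constant factor in the regime of Theorem 2(d).

*3) Time Complexity:* Given the features and weights, the score takes $O(n)$ arithmetic operations. The weights do not depend on the text. For equal sequences with hidden positions and integer $\beta L$, one may use $\pi_j^*=\beta$, because the analysis needs only inequality (5) below.

## V. Conclusion

We have determined the worst-case sentence complexity of MGT detection with human-like spans and dependent sentences. Moderate dependence costs a constant factor, and the cost of strong dependence has an explicit form. Soft filtering attains these rates. The results are sharp up to constants, which in Theorem 1 also rescale $\delta$. They assume known model parameters, and adaptation to unknown parameters is left open.

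## Supplementary Material

### A. Preliminary Lemmas

**Fact 1.** *If $u,v\ge0$, $a\ge1$, $1-e^{-u}\le a(1-e^{-v})$ and $u\le a(1+v)$, then $u\le a(2a+1)v$.*

Indeed, if $v\le1/(2a)$, then $1-e^{-u}\le av\le1/2$, so $u\le2av$. Otherwise $1\le2av$, and the second hypothesis gives the claim.

For a bounded random variable $V\ge0$ and $b\in[0,1]$, put
$$\varphi_b(V)=-\ln\mathbb E\,(1-b+be^V)^{-1}.$$
Thus $\Phi(x,\pi)=\varphi_\pi(xN(\tau))$, where $\tau$ is exponential with mean 1.

**Fact 2.** *$\varphi_b(V)$ is nondecreasing in $b$ and in the stochastic order of $V$. Moreover, $\varphi_{ab}(V)\ge a\varphi_b(V)$ for $a\in[0,1]$.*

Monotonicity is clear. With $y=b(e^V-1)$, the last claim follows from $\mathbb E(1+ay)^{-1}\le\mathbb E(1+y)^{-a}\le(\mathbb E(1+y)^{-1})^a$.

In the next two lemmas, $P$ and $Q$ are not mutually singular and are identified with their densities. Fix $b\in(0,1/4]$ and write
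$$w=1-b+b\Lambda,\quad \eta=1-e^{-\Psi(b)},\quad B=\{\Lambda>1/b\},\quad \sigma=\mathbb E_P[(\Lambda-1)^2;B^c].$$

**Lemma 1 (Truncation).** *We have $Q(B)+b\sigma\le5\eta$, and in particular $\Psi\ge0$. If $g=\min(\Lambda,1/b)$, $Z=\mathbb E_Pg$ and $v=\operatorname{Var}_P(g)/Z^2$, then*
$$\ln(1/Z)+\ln(1+bv)\lesssim\Psi(b).$$

*Proof.* Let $R=(1-b)P+bQ$, so that $e^{-\Psi(b)}=\int PQ/R$. Substituting $P=R-b(Q-P)$ and $Q=R+(1-b)(Q-P)$ gives
$$\eta=\int b(1-b)\frac{(Q-P)^2}{R}.$$
On $B$ we have $Q-P\ge(1-b)Q$ and $R\le2bQ$, so the integrand is at least $(1-b)^3Q/2\ge Q/5$. On $B^c$ we have $R\le2P$, so it is at least $\frac38b(\Lambda-1)^2P$. This proves the first claim.

Next, $0\le1-Z\le Q(B)\le5\eta$. Also $PQ/R\le\min(Q,P/b)/(1-b)$, so $Z\ge\frac34e^{-\Psi(b)}$. Fact 1 gives $\ln(1/Z)\lesssim\Psi(b)$. Finally,
$$b\operatorname{Var}_P(g)\le b\,\mathbb E_P(g-1)^2\le b\sigma+P(B)/b\le b\sigma+Q(B)\le5\eta .$$
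Hence $\ln(1+bv)\le5\eta+2\ln(1/Z)\lesssim\Psi(b)$. ∎

**Lemma 2 (Comparison).** *Let $V\ge0$ be bounded, and compute $\varphi_b$ under $Q$.*

*(a) If $\mathbb E_Q[\Lambda^{-1/2}e^V]\le1$, then $\varphi_b(V/2)\lesssim\Psi(b)$.*

*(b) If $\mathbb E_Q[\Lambda^2e^{-V}]\le1$, then $\Psi(b)\le2\varphi_b(V)$.*

*Proof.* (a) Put $\Gamma=\Lambda^{-1/2}e^V$ and $u=\varphi_b(V/2)$. On $B^c$,
$$e^{V/2}\le e^{2V/3}=\Gamma^{2/3}\Lambda^{1/3}\le(2\Gamma+\Lambda)/3 .$$
We have $\mathbb E_Q[\Gamma-1;B^c]\le Q(B)$ and $\mathbb E_Q[\Lambda-1;B^c]=\sigma+Q(B^c)-P(B^c)\le\sigma$. Therefore
$$1-e^{-u}\le Q(B)+b\,\mathbb E_Q[e^{V/2}-1;B^c]\le\tfrac76Q(B)+\tfrac13b\sigma\le6\eta .$$
By the Markov and Cauchy–Schwarz inequalities,
$$Q(\Lambda<e^V)\le\mathbb E_Q[\Gamma^{1/2}e^{-V/4}]\le(\mathbb E_Qe^{-V/2})^{1/2}\le e^{-u/2}.$$
Since $w\ge3/4$, splitting on this event gives $e^{-\Psi(b)}\le e^{-u}+\frac43e^{-u/2}\le3e^{-u/2}$. Thus $u\le2\Psi(b)+2\ln3$, and Fact 1 applies.

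(b) Put $\Gamma=\Lambda^2e^{-V}$, $a=1+b(\Gamma-1)/2\ge1/2$ and $y=b(e^V-1)$. Then $\mathbb E_Qa\le1$. From $\Lambda\le(\Gamma+e^V)/2$ we get $w\le a+y/2\le a(1+y)$. Hence
$$e^{-\varphi_b(V)}\le\mathbb E_Q(1+y)^{-1/2}\le\mathbb E_Q(a/w)^{1/2}\le e^{-\Psi(b)/2}.\qquad∎$$

### B. Proof of Theorem 3

**Achievability.** Let $b_j=\pi_j^*/4$, $w_j=w_j(b_j)$ and $y_j=\Psi_j(b_j)\ge0$. The derivative of the objective in (3) at $\pi^*$, in the direction of any point of $\Pi$, is nonnegative. Thus
$$\sum_{j\in J}y_j\ge\sum_j\pi_j^*y_j\qquad\text{for all }J\in\mathcal J.\tag{5}$$
The identity $(1-b_j)\mathbb E_{P_j}w_j^{-1}+b_j\mathbb E_{Q_j}w_j^{-1}=1$ gives
$$\mathbb E_{P_j}w_j^{-1}=1+\frac{b_j}{1-b_j}(1-e^{-y_j})\le e^{\pi_j^*y_j/3}.$$
By independence and (5),
$$\mathbb E_{M_J}[1/f]\le\exp\Big(-\sum_{j\in J}y_j+\frac13\sum_j\pi_j^*y_j\Big)\le e^{-2\mathcal D/3}.$$
Also $\mathbb E_Hf\le1$. Markov's inequality for $f(S)/f(S')$ now gives $\Pr(f(S)\ge f(S'))\le e^{-2\mathcal D/3}$.

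**Converse.** Let $\pi$ attain $\mathcal D$, and now put $b_j=\pi_j/4$ and $y_j=\Psi_j(b_j)$. Form a random set $\mathbf J$ by including each $j$ independently with probability $\pi_j'=\min(1,25\pi_j)$.

We first show that $\Pr(\mathbf J\in\mathcal J)\ge0.95$. With revealed positions, $\mathbf J=J_0$. With hidden positions, let $J_1=\{j:\pi_j'=1\}$ and $R=\beta n-\sum_{j\in J_1}c_j$. The claim is clear if $R\le0$. Otherwise, define
$$\kappa(J)=\sum_{j\in J\setminus J_1}\min(c_j/R,1).$$
Every $J\in\mathcal J$ has $\kappa(J)\ge1$. Since $\pi\in\Pi$, it follows that $\mathbb E\kappa(\mathbf J)\ge25$. The variance is at most the mean, so Chebyshev's inequality gives $\Pr(\kappa(\mathbf J)<1)\le25/24^2<0.05$. As $\mathbf J\supseteq J_1$, the event $\kappa(\mathbf J)\ge1$ implies $\mathbf J\in\mathcal J$.

Call $\mathbf J$ *good* if $\mathbf J\in\mathcal J$ and $\sum_{j\in\mathbf J}y_j\le500\mathcal D$. This sum has mean at most $25\mathcal D$, so $\Pr(\text{good})\ge0.9$. For $\pi_j>0$, take $g_j,Z_j,v_j$ from Lemma 1 with $b=b_j$. Averaging over $\mathbf J$ only, define
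$$M=\mathbb E[M_{\mathbf J}\mid\text{good}],\qquad G=\mathbb E\Big[\prod_{j\in\mathbf J}\frac{g_j}{Z_j}\ \Big|\ \text{good}\Big].$$
Then $\mathbb E_HG=1$. Since $Q_j\ge g_jP_j$, Lemma 1 gives $M\ge e^{-C\mathcal D}GH$.

Let $\mathbf J'$ be an independent copy of $\mathbf J$. Dropping the conditioning on $\mathbf J'$ gives
$$\mathbb E_HG^2=\mathbb E\Big[\prod_{j\in\mathbf J\cap\mathbf J'}(1+v_j)\ \Big|\ \text{both good}\Big]\le\frac1{0.9}\,\mathbb E\Big[\prod_{j\in\mathbf J}(1+\pi_j'v_j)\ \Big|\ \text{good}\Big]\le\frac{e^{C\mathcal D}}{0.9}.$$
The last step uses $1+\pi_j'v_j\le(1+b_jv_j)^{100}$ and Lemma 1. Hölder's inequality gives $1\le(\mathbb E_H\sqrt G)^{2/3}(\mathbb E_HG^2)^{1/3}$. Consequently,
$$\int\sqrt{HM}\ge\sqrt{0.9}\,e^{-C\mathcal D}.$$

Suppose a detector achieves $\epsilon\ge3/4$. By linearity, its AUROC $a$ against $M$ is at least $\epsilon$. Let $\psi(S,S')$ be $1$, $\frac12$ or $0$ according as $S'$ scores above, equal to or below $S$. Its mean is $a$ under $H\otimes M$ and $1-a$ under $M\otimes H$. Writing $1=\psi+(1-\psi)$ and applying Cauchy–Schwarz to each part gives
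$$\Big(\int\sqrt{HM}\Big)^2=\int\sqrt{(H\otimes M)(M\otimes H)}\le2\sqrt{a(1-a)}.$$
Hence $0.81e^{-4C\mathcal D}\le4\epsilon(1-\epsilon)\le\min\{3/4,\,4e^{-\lambda}\}$. So $4C\mathcal D\ge\max\{\ln1.08,\ \lambda-\ln5\}$, which implies $\lambda\lesssim\mathcal D$. ∎

### C. Proof of Theorem 4

Extend (4) to all $i\ge1$, with natural filtration $(\mathcal F_i)$. Put $Y_i'=i-Y_i$ and $U_i=\min(Y_i,Y_i')/i$. The accumulated information is
$$W=1+\sum_{i=1}^{c-1}\frac{\gamma^2}{\gamma+U_i},$$
with $W=1$ if $\gamma=0$. Each summand is at most $\gamma$.

Write $\ell=\ln(e+r)$ and $d(t)=1/t+\ln(e+r/t)$, so that $N(t)=1+r\gamma+r/d(t)$. The function $d$ decreases and $t\,d(t)$ increases. Hence
$$N(t)\le N(at)\le aN(t)\qquad(a\ge1).\tag{6}$$
Moreover, $d(t)\le2/t+\ell$ and $\ell\le\ln(e+r/t)+\ln(1+t)$. These give
$$\frac13\min\Big\{t,\frac1\ell\Big\}\le\frac1{d(t)}\le\min\Big\{t,\frac{1+\ln(1+t)}{\ell}\Big\}.\tag{7}$$

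**Lemma 3 (Law of the Accumulated Information).** *Under $Q$, the variable $W$ stochastically dominates $N(\tau)/15$. If $q\in[\theta,1-\theta]$, it is stochastically dominated by $720\,\theta^{-3}N(\tau)$.*

*Proof.* If $r=0$, then $W=N=1$. If $\gamma>1/2$, both $W$ and $N(t)$ lie in $[1+r/2,\,1+2r]$. We may therefore assume $r>0$ and $\gamma\le1/2$. Then $N$ is continuous and strictly increasing, so it suffices to prove, for all $t>0$,
$$Q\big(W\ge N(t)/15\big)\ge e^{-t},\qquad Q\big(W>720\,\theta^{-3}N(t)\big)\le e^{-t}.\tag{8}$$

*Step 1: the first inequality.* Let $s=\lfloor t/\gamma\rfloor+1$. The event $X_1=\dots=X_s$ has probability at least $(1-\gamma)^{s-1}\ge e^{-2t}$. Condition on any such initial string.

Let $O_i=\mathbf 1\{X_i\ne X_1\}$, let $\bar O_i$ be its running average, and put $\xi_i=O_i-\mathbb E[O_i\mid\mathcal F_{i-1}]$. Since $\mathbb E[O_i\mid\mathcal F_{i-1}]\le\bar O_{i-1}+\gamma$, we have $\bar O_i-\bar O_{i-1}\le(\gamma+\xi_i)/i$. Thus, for $i\ge s$,
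$$\bar O_i\le\gamma\ln(i/s)+\Xi_i,\qquad \Xi_i=\sum_{k=s+1}^i\frac{\xi_k}{k}.$$
It follows that $\mathbb E\xi_k^2\le\mathbb EO_k\le\gamma(1+\ln\frac{k-1}{s})$ for $k>s$, and so
$$\sup_i\mathbb E\,\Xi_i^2\le\gamma\int_s^\infty\frac{1+\ln(y/s)}{y^2}\,dy=\frac{2\gamma}{s}\le\frac{2\gamma^2}{t}.$$
By the martingale maximal inequality, $\sup_i\Xi_i\le2\gamma(1+1/t)$ with conditional probability at least $1-\frac{t}{2(1+t)^2}\ge\frac1{1+t}\ge e^{-t}$.

On this event, $U_i\le\bar O_i$ and $(c-1)/s\le r/t$ give $\gamma+U_i\le4\gamma d(t)$ for all $i<c$. Also $\gamma+U_i\le1$. Hence $W-1\ge\max\{r\gamma,\ r/(4d(t))\}$, so $W\ge N(t)/5$.

We have shown that $Q(W\ge N(t)/5)\ge e^{-3t}$. Replacing $t$ by $t/3$ and using (6) gives the first inequality of (8).

*Step 2: for $t\ge1$, $Q(W>18\,\theta^{-1}N(t))\le e^{-t}$.* Let $s=\lceil2t/\gamma\rceil$, so that $2t\le s\gamma\le3t$. Put $x_i=(s/i)^\rho$, $z_i=x_i/(1+x_i)$ and
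$$\Gamma_i=(1+x_i)^{-Y_i}\exp\Big(\theta\gamma\sum_{k\le i}z_k\Big).$$
By (4),
$$\mathbb E[(1+x_{i+1})^{-X_{i+1}}\mid\mathcal F_i]\le\exp\big(-z_{i+1}(\rho Y_i/i+\theta\gamma)\big).$$
Since $1+\rho/i\ge(1+1/i)^\rho$,
$$(1+x_{i+1})e^{\rho z_{i+1}/i}\ge1+x_{i+1}(1+\rho/i)\ge1+x_i .$$
So $(\Gamma_i)$ is a nonnegative supermartingale, and $\mathbb E\Gamma_1=(1-qz_1)e^{\theta\gamma z_1}\le1$. The same holds with $Y_i'$ and $1-q$ in place of $Y_i$ and $q$. By Ville's inequality, both processes stay below $e^{2t}$ with probability at least $1-2e^{-2t}\ge1-e^{-t}$.

On this event, for $i>s$,
$$x_iY_i\ge Y_i\ln(1+x_i)\ge\frac{\theta\gamma}2\sum_{k=s}^ix_k-2t\ge\frac{\theta s}2\big((i/s)^\gamma-1\big)-2t,$$
and likewise for $Y_i'$. Dividing by $ix_i=s(i/s)^\gamma\ge2t/\gamma$ gives $\gamma+U_i\ge\frac\theta2(1-(s/i)^\gamma)$. Using $1/(1-e^{-y})\le1+1/y$, we obtain
$$\frac{\gamma^2}{\gamma+U_i}\le\frac2\theta\Big(\gamma^2+\frac{\gamma}{\ln(i/s)}\Big).\tag{9}$$

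Let $R=(c-1)/s$, so that $r/t\le3R$ and $d(t)\le1+\ln(e+3R)$. If $R\le e$, then $d(t)\le4$ and $W\le1+r\le4N(t)$. If $R>e$, then $d(t)\le4\ln R$. The indices $i\le s\sqrt R$ contribute at most $r/\sqrt R\le r/\ln R$ to $W$. Applying (9) to the others, and using $\theta\le1/2$, gives
$$W\le1+\frac{2r\gamma}\theta+\Big(1+\frac4\theta\Big)\frac r{\ln R}\le\frac{18}\theta N(t).$$

*Step 3: for $t\le1$, $Q(W\le12\,\theta^{-2}(1+r\gamma+rt))\ge\theta t/20$.* Let $s=\lceil t/\gamma\rceil+2$, so that $s\ge3$ and $s\gamma\le t+3\gamma$. Both symbols occur among the first $s$ with probability at least $1-(1-\theta\gamma)^{s-1}\ge\theta t/2$. One of them has then occurred at least twice. The other has conditional probability at least $1/(4s)$ at each of the next $s$ steps, so it recurs with probability at least $1-e^{-1/4}\ge1/5$. Hence the event $G=\{Y_{2s}\ge2,\ Y_{2s}'\ge2\}$ has probability at least $\theta t/10$.

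On $G$, define for $i\ge2s$
$$F_i=q^2\frac{i-1}{Y_i-1}+(1-q)^2\frac{i-1}{Y_i'-1}.$$
Then $1/U_i\le F_i/\theta^2$ and $F_{2s}\le2s-1$. From (4),
$$\mathbb E\Big[\frac{i}{Y_{i+1}-1}\,\Big|\,\mathcal F_i\Big]=\frac{i-1}{Y_i-1}+\frac{\gamma(Y_i-qi)}{Y_i(Y_i-1)},$$
and the analogous identity holds for $Y_i'$. Therefore
$$\mathbb E[F_{i+1}-F_i\mid\mathcal F_i]=\gamma(Y_i-qi)\left[\frac{q^2}{Y_i(Y_i-1)}-\frac{(1-q)^2}{Y_i'(Y_i'-1)}\right].$$

We claim this drift is at most $2/i^2$. By symmetry, assume $Y_i\ge qi$. The second fraction is then at least $1/i^2$. If $Y_i\ge qi+1$, the first is at most $1/i^2$, and the drift is nonpositive. Otherwise the drift is at most $2q^2/Y_i^2\le2/i^2$.

Summing gives $\mathbb E[F_i\mid G]\le2s$ for all $i\ge2s$. Thus
$$\mathbb E[W\mid G]\le1+2s\gamma+2s\gamma r/\theta^2\le6\,\theta^{-2}(1+r\gamma+rt),$$
and Markov's inequality completes the step.

*Step 4: the second inequality.* For $t\ge1$, use Step 2. For $\theta/20\le t<1$, use Step 2 at the value 1 together with $N(1)\le20N(t)/\theta$, which follows from (6).

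For $t<\theta/20$, apply Step 3 at $20t/\theta$ and Step 2 at 1. They show that each of the two deterministic thresholds
$$240\,\theta^{-3}(1+r\gamma+rt),\qquad 18\,\theta^{-1}(1+r\gamma+r/\ell)$$
is exceeded by $W$ with probability at most $e^{-t}$. By (7), the smaller one is at most $720\,\theta^{-3}N(t)$. ∎

**Completion of the proof of Theorem 4.** Write $\Lambda=\prod_{i\le c}\zeta_i$, where $\zeta_i$ is the ratio of the conditional probabilities of $X_i$ under $Q$ and $P$. These probabilities differ by $\delta$ for $i=1$ and by $\gamma\delta$ afterwards. If $\gamma=0$, only the first factor matters.

*Lower bound.* At step $i+1$, the less frequent symbol has conditional probability at most $\gamma+U_i$ under both laws. For distributions $a,a'$ on two points, $\sum\sqrt{aa'}=1-\frac12\sum(\sqrt a-\sqrt{a'})^2$. Keeping only that symbol's term gives
$$\mathbb E_Q[\zeta_{i+1}^{-1/2}\mid\mathcal F_i]\le\exp\Big(-\frac{\gamma^2\delta^2}{8(\gamma+U_i)}\Big),$$
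and similarly $\mathbb E_Q\zeta_1^{-1/2}\le e^{-\delta^2/8}$. Successive conditioning yields $\mathbb E_Q[\Lambda^{-1/2}e^{\delta^2W/8}]\le1$. By Lemma 2(a), Lemma 3 and Fact 2,
$$\Psi(\pi/4)\gtrsim\varphi_{\pi/4}(\delta^2W/16)\ge\tfrac14\Phi(\delta^2/240,\pi).$$

*Upper bound.* Let $p,q\in[\theta,1-\theta]$. At step $i+1$, both conditional probabilities under $P$ are at least $\rho U_i+\gamma\theta$. This is at least $\frac{2\theta}3(\gamma+U_i)$, because $\gamma+U_i\le\rho U_i+\frac32\gamma$. Hence $|\zeta_{i+1}-1|\le1/\theta$ and
$$\chi_i:=\mathbb E_P[(\zeta_{i+1}-1)^2\mid\mathcal F_i]\le\frac{3\gamma^2\delta^2}{\theta(\gamma+U_i)}.$$
It follows that
$$\mathbb E_Q[\zeta_{i+1}^2\mid\mathcal F_i]=\mathbb E_P[\zeta_{i+1}^3\mid\mathcal F_i]\le1+(3+1/\theta)\chi_i\le\exp\Big(\frac{8\gamma^2\delta^2}{\theta^2(\gamma+U_i)}\Big).$$
In the same way, $\mathbb E_Q\zeta_1^2\le e^{8\delta^2/\theta^2}$. Thus Lemma 2(b) applies with $V=8\theta^{-2}\delta^2W$. Lemma 3 and Fact 2 give $\Psi(\pi/4)\le2\Phi(5760\,\theta^{-5}\delta^2,\pi)$. ∎

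### D. Proof of Theorem 2

**(a)** Put $\omega_j=1+r_j\gamma_j$. By Fact 2, $\Phi_j(x,\pi)\ge\pi\Phi_j(x,1)\ge\pi x\omega_j$. Also
$$\max\{c_j-2(c_j-1)\rho_j,\ c_j\gamma_j^2\}\le\omega_j\le c_j .$$
Every $\pi\in\Pi$ satisfies $\sum_j\pi_jc_j\ge\beta n$. If $\Delta\le\beta n/4$, Cauchy–Schwarz gives
$$\sum_j\pi_j^2\omega_j\ge\frac{(\sum_j\pi_j\omega_j)^2}{n}\ge\frac{(\beta n-2\Delta)^2}{n}\ge\frac{\beta^2n}4 .$$
In all cases, $\sum_j\pi_j^2\omega_j\ge(\min_j\gamma_j^2)\sum_j\pi_j^2c_j\ge(\min_j\gamma_j^2)\beta^2n$. Both claims now follow from Theorem 1(i).

**(b)** Here $\mathcal E(x)=\sum_{j\in J_0}\Phi_j(x,1)$. For one sequence,
$$\Phi(x,1)=x(1+r\gamma)+v,\qquad v=-\ln\mathbb Ee^{-xr/d(\tau)}.$$
The upper bound in (7) gives $v\le\ln(1+xr)$. Together with Jensen's inequality, it also gives $v\le2xr/\ell$.

With $a=xr/3$, the lower bound in (7) gives
$$e^{-v}\le\mathbb Ee^{-a\min(\tau,1/\ell)}=\frac{1+ae^{-(1+a)/\ell}}{1+a}.$$
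Let $u=\min\{\ln(1+a),\,a/\ell\}$. Then $e^{-v}\le2e^{-u}$, and
$$1-e^{-v}\ge\frac a{1+a}\big(1-e^{-(1+a)/\ell}\big)\ge\frac12\min\Big\{\frac a{1+a},\frac a\ell\Big\}\ge\frac12(1-e^{-u}).$$
Fact 1 gives $u\lesssim v$. Hence
$$\Phi(x,1)\asymp x(1+r\gamma)+\min\{xr/\ell,\ \ln(1+xr)\}.\tag{10}$$
The right side equals $I$ at $x=\delta^2$, and it changes by at most a constant factor when $x$ does. Theorem 1 gives (b).

**(c)** The constant vector with entries $\beta$ lies in $\Pi$. For any $\pi\in\Pi$, the coordinates that are at least $\beta/2$ sum to at least $\beta L/2$. Fact 2 therefore gives
$$\tfrac14\beta L\,\Phi(x,\beta)\le\mathcal E(x)\le\beta L\,\Phi(x,\beta).\tag{11}$$
Suppose $\delta^2\bar N\le1$. Then $\ln(1+\delta^2r)\ge\delta^2r/(2\ell)$, so $I\asymp\delta^2\bar N$. By Fact 2 and (10), $\Phi(\delta^2/240,\beta)\gtrsim\beta\delta^2\bar N$.

For the reverse bound, (7) gives $N(t)\le\bar N(1+\ln(1+t))$. Apply Jensen's inequality, and then $e^{uy}-1\le u(e^y-1)$ with $u=\delta^2\bar N$. This yields
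$$\Phi(K\delta^2,\beta)\le\beta\,\mathbb E\big[e^{K\delta^2N(\tau)}-1\big]\le\beta\delta^2\bar N\,e^K\,\mathbb E(1+\tau)^K .$$
With (11) and Theorem 1, this shows that the sharp rate is $L\beta^2\delta^2\bar N$. The formula for $n=Lc$ follows from $c/\bar N\asymp\min\{c,\ \gamma^{-2},\ \ln(e+c\gamma)/\gamma\}$.

**(d)** By Fact 2 and the inequality $1-\beta+\beta e^y\ge\beta e^y$,
$$\max\{\beta\Phi(x,1),\ \Phi(x,1)-\ln(1/\beta)\}\le\Phi(x,\beta)\le\Phi(x,1).$$
Under either hypothesis, (10) shows that the left side is at least $\Phi(x,1)/2$ at $x=\delta^2/240$. Now (10), (11) and Theorem 1 give the sharp rate $\beta LI$. ∎
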